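# Market Power in Bayesian Distributionally Robust Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pricing model of Liu, Su and Xu [9], firms with random-coefficient logit demand guard against all taste distributions in a Kullback–Leibler (KL) ball of radius $\epsilon$. We ask how much market power such firms can have. Without ambiguity there is no limit, however small and numerous the firms are. We show that ambiguity imposes one. Let $\delta=1-e^{-\epsilon}$, and measure money so that price sensitivities lie in $[1,R]$. If the firms share a nominal distribution, of any shape, then in every pure, mixed or correlated equilibrium their markups satisfy $\sum_j(1-1/M_j)_+<1/\delta$. The constant is optimal for each $\epsilon$. For arbitrary priors and samples, the bound holds after multiplication by the Shtarkov integral of the parametric family. We also find the exact aggregate market share up to which a pure equilibrium must exist on given price intervals. For $R=1$ it is $(\sqrt2-\frac12)\delta$, and the exact share up to which the first-order condition identifies a best response is about $0.858\,\delta$. All these results come from one moment inequality for the worst-case distribution.

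## 1 Introduction

Consider $n$ firms, where firm $j$ sells one product with characteristics $x_j\in\mathbb R^l$ and marginal cost $c_j$ at a price $p_j\ge c_j$. Under multinomial logit (MNL) demand, a customer of type $\xi=(\beta,\alpha)$ buys product $j$ with probability

$$
q_j(p,\xi)=\frac{e^{\beta^Tx_j-\alpha p_j}}{1+\sum_{k=1}^n e^{\beta^Tx_k-\alpha p_k}}.
$$

If $\alpha=1$ and the distribution of $\xi$ is known, an optimal markup $M_j:=p_j-c_j$ satisfies

$$
1-\frac1{M_j}=\frac{\mathbb E[q_j^2]}{\mathbb E[q_j]}.\tag{1.1}
$$

With a single type, the right-hand side is the market share, so small firms have markups near $1$. With several types, a small firm with a loyal niche can charge an arbitrarily large markup. Goldszmidt et al. [7] recently isolated this ratio in their analysis of mixed logit elasticities, and they point out that a small share does not make it small.

Niches also obstruct the existence of a pure equilibrium, and the standard existence theorems restrict them. Caplin and Nalebuff [6] impose a concavity condition on the taste density. Aksoy-Pierson, Allon and Federgruen [1] require each firm to capture less than half of *every segment* at a benchmark price.

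Liu, Su and Xu [9] study this market when the taste distribution is unknown, using the Bayesian distributionally robust criterion of Shapiro, Zhou and Lin [12]. Given a family $\{Q_\theta:\theta\in\Theta\}$, a firm with posterior $\mu_j$ and radius $\epsilon_j$ has demand and profit

$$
D_j(p):=\int_\Theta\ \min_{Q:\ \mathrm{KL}(Q\|Q_\theta)\le\epsilon_j}\mathbb E_Q[q_j(p,\xi)]\ \mu_j(d\theta),
\qquad
\vartheta_j(p):=(p_j-c_j)D_j(p).
$$

**Definition 1.1 (BDRNE-MNL).** A Bayesian distributionally robust Nash equilibrium (BDRNE) on $\mathcal P=\prod_j\mathcal P_j$ is a vector $p^*\in\mathcal P$ such that $p_j^*$ maximizes $\vartheta_j(\cdot,p^*_{-j})$ over $\mathcal P_j$ for each $j$. Unless stated otherwise, $\mathcal P_j=[c_j,\infty)$. Mixed and correlated equilibria are those of the game with payoffs $\vartheta_j$.

The existence result of [9] concerns prices capped so that the profit from every type is concave. In the experiments there, prices fall as the radius grows. This suggests a question that, to our knowledge, has not been asked: *does the radius alone limit market power, whatever the tastes?* Work on robust pricing such as [5, 10] treats a single seller, whereas the limit found here arises from competition.

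The relevant quantity is

$$
\delta_j:=1-e^{-\epsilon_j},
$$

the largest nominal probability of an event that a member of the KL ball can delete. That KL balls can delete scenarios is well known [4]. Worst-case distributions, however, typically delete nothing, and (1.1) is sensitive to very small masses of loyal customers. Our contributions are the following.

- **A moment inequality.** Under the worst-case distribution, the ratio in (1.1) is less than the nominal market share divided by $\delta_j$. The same holds for $\mathbb E[q_j^3]/\mathbb E[q_j^2]$, which controls curvature (Theorem 2.2).
- **Market power.** All equilibria lie below one price vector, which does not depend on the priors or the data and whose markups obey a joint budget (Theorem 3.2). With a common nominal distribution, a common radius and $n\delta>1$, the harmonic mean of the markups is below $n\delta/(n\delta-1)$. This is the textbook logit markup [2] for $n\delta$ firms without an outside option.
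- **Existence.** We obtain sharp conditions for existence and for sufficiency of the first-order conditions (Theorems 4.2 and 4.4). Unlike those of [1, 6], they involve only *aggregate* shares and the range of $\alpha$. In symmetric markets with constant $\alpha$ and a common posterior, about $1.17/\delta$ firms always suffice for existence, and fewer than $1/\delta$ do not (Theorem 4.5).

Section 2 studies worst-case demand. Sections 3 and 4 treat market power and existence. Section 5 evaluates the bounds, and Section 6 lists what remains open.

## 2 Worst-case demand

**Assumption 2.1.**

(a) Types lie in $\Xi=\mathbb R^l\times[1,R]$ for some $R\ge1$, and $\epsilon_j>0$ for all $j$.

(b) Each $Q_\theta$ has a density $f_\theta$ with respect to a $\sigma$-finite measure $\nu$, jointly measurable in $(\theta,\xi)$. There is a measurable $F$ with $f_\theta\le F$ for all $\theta$ and $S:=\int F\,d\nu<\infty$.

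The assumption is in force throughout. Part (a) says that $\alpha$ is bounded away from $0$ and $\infty$; the lower endpoint $1$ is a choice of currency unit. For $F=\sup_\theta f_\theta$, the constant $S$ is the Shtarkov integral [13]. It does not depend on the number of firms or on their characteristics, and it equals $1$ when $\Theta$ is a singleton. No shape or moment condition is imposed, and the $\mu_j$ may be any probability measures on $\Theta$.

Define the largest nominal share of firm $j$ by

$$
s_j(p):=\sup_{\theta\in\Theta}\mathbb E_{Q_\theta}[q_j(p,\xi)].
$$

Since $|\partial q_j/\partial p_k|\le R$, both $s_j$ and $D_j$ are Lipschitz. Moreover, $s_j$ is nonincreasing in $p_j$ and nondecreasing in $p_{-j}$.

### 2.1 A moment inequality

We first recall the form of the worst case, which is known (see [8]).

**Proposition 2.1 (Worst-case distribution).** *Let $P$ be a probability measure, $q$ a random variable with values in $(0,1)$, $q_0$ its essential infimum, and $\epsilon>0$. The minimum of $\mathbb E_Q[q]$ subject to $\mathrm{KL}(Q\|P)\le\epsilon$ is attained at the following $Q^*$.*

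*(i) If $P(q=q_0)\ge e^{-\epsilon}$, then $Q^*=P(\cdot\mid q=q_0)$.*

*(ii) Otherwise $dQ^*/dP\propto e^{-tq}$, where $t>0$ is determined by $\mathrm{KL}(Q^*\|P)=\epsilon$.*

*In both cases $q$ has the same law under all minimizers.*

**Proof.** In case (i), $Q^*$ is feasible and attains the lower bound $q_0$. Every minimizer therefore has $q=q_0$ almost surely.

In case (ii), let $dQ_t/dP\propto e^{-tq}$ and $k(t)=\mathrm{KL}(Q_t\|P)$. Then $k(0)=0$ and $k'(t)=t\operatorname{Var}_{Q_t}(q)>0$ for $t>0$. For each $\eta>0$ we have $Q_t(q\le q_0+\eta)\to1$ as $t\to\infty$, so data processing gives $k(\infty)\ge-\ln P(q\le q_0+\eta)$. Letting $\eta\downarrow0$ yields $k(\infty)>\epsilon$. Hence $k(t)=\epsilon$ has a unique root. At this root, every feasible $Q$ satisfies

$$
0\le\mathrm{KL}(Q\|Q_t)=\mathrm{KL}(Q\|P)-\epsilon+t\big(\mathbb E_Q[q]-\mathbb E_{Q_t}[q]\big).
$$

Thus $Q_t$ is the unique minimizer. $\square$

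**Theorem 2.2 (Share inequality).** *In the setting of Proposition 2.1, with $\delta=1-e^{-\epsilon}$,*

$$
\frac{\mathbb E_{Q^*}[q^2]}{\mathbb E_{Q^*}[q]}\le\frac{\mathbb E_{Q^*}[q^3]}{\mathbb E_{Q^*}[q^2]}<\frac{\mathbb E_P[q]}{\delta}.\tag{2.1}
$$

**Proof.** Write $\mathbb E$ for $\mathbb E_{Q^*}$. The first inequality is Cauchy–Schwarz. In case (i), both ratios equal $q_0\le\mathbb E_P[q]$, and the claim follows.

In case (ii), let $Z=\mathbb E[e^{tq}]$. Then $dP/dQ^*=e^{tq}/Z$ and $\epsilon=\ln Z-t\,\mathbb E[q]$. Put $\varphi(q)=e^{tq}-1-tq$. We have

$$
\mathbb E[\varphi(q)]=Z-1-t\,\mathbb E[q]\ge Z-e^{t\mathbb E[q]}=\delta Z.
$$

The function $\varphi(q)/q^2$ is increasing, since its power series has positive coefficients. Apply Chebyshev's association inequality to $q$ and $\varphi(q)/q^2$ under the probability measure proportional to $q^2\,dQ^*$. This gives

$$
\frac{\mathbb E[q^3]}{\mathbb E[q^2]}\,\mathbb E[\varphi(q)]\le\mathbb E[q\varphi(q)]<\mathbb E[qe^{tq}]=Z\,\mathbb E_P[q].
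$$

The last two displays imply (2.1). $\square$

The next example shows that (2.1) is sharp. It also underlies our later counterexamples.

**Example 2.3 (Two types).** Let $q=y$ with probability $\pi$ and $q=\eta<y$ otherwise. The worst case gives the high type the mass

$$
w(\pi):=\min\Big\{w\in[0,1]:\ w\ln\frac w\pi+(1-w)\ln\frac{1-w}{1-\pi}\le\epsilon\Big\},\qquad w(1):=1.
$$

This mass does not depend on $y$ or $\eta$. It is positive exactly when $\pi>\delta$, and it tends to $0$ as $\pi\downarrow\delta$.

Fix $y,\omega\in(0,1)$. For $\pi$ slightly above $\delta$, choose $\eta$ so that the high type accounts for the fraction $\omega$ of worst-case sales:

$$
\frac{w(\pi)y}{w(\pi)y+(1-w(\pi))\eta}=\omega.
$$

As $\pi\downarrow\delta$, we get $\eta\to0$, $\mathbb E_P[q]/\delta\to y$ and $\mathbb E_{Q^*}[q^2]/\mathbb E_{Q^*}[q]\to\omega y$. Since $\omega$ may be close to $1$, the constant $\delta$ cannot be increased for either ratio in (2.1).

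### 2.2 A smooth majorant of the profit

Fix $j$ and $p$, and write $q=q_j(p,\cdot)$. Let $Q^*_\theta$ be given by Proposition 2.1 with $P=Q_\theta$ and $\epsilon=\epsilon_j$. It is measurable in $\theta$: it is the tilt of $Q_\theta$ with parameter $\sup\{t\in\mathbb Q_+:k(t)\le\epsilon_j\}$, where the value $\infty$ gives case (i) as a limit. Define

$$
W:=\int Q^*_\theta\,\mu_j(d\theta),\qquad g(u):=(u-c_j)\,\mathbb E_W[q_j(u,p_{-j},\xi)],
$$

$$
A:=\mathbb E_W[q],\qquad B:=\mathbb E_W[\alpha q(1-q)],\qquad C:=\mathbb E_W[\alpha^2q(1-q)(1-2q)].
$$

**Lemma 2.4.** *We have $\vartheta_j(\cdot,p_{-j})\le g$ on $[c_j,\infty)$, with equality at $p_j$. Moreover,*

$$
g'(p_j)=A-M_jB,\qquad g''(p_j)=M_jC-2B,\tag{2.2}
$$

$$
\mathbb E_W[q^2]<\frac{s_j(p)}{\delta_j}\,\mathbb E_W[q],\qquad
\mathbb E_W[q^3]<\frac{s_j(p)}{\delta_j}\,\mathbb E_W[q^2].\tag{2.3}
$$

**Proof.** Each $Q^*_\theta$ is feasible at all prices and optimal at $p$, which gives the first claim. Differentiation under the integral gives (2.2). For (2.3), clear denominators in (2.1) and integrate over $\theta$. $\square$

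## 3 Market power in BDRNE-MNL

### 3.1 A ceiling for all equilibria

**Lemma 3.1 (Dominated prices).**

*(i) For every $p_{-j}$, the profit $\vartheta_j(\cdot,p_{-j})$ is strictly increasing on $[c_j,c_j+1/R]$.*

*(ii) Let $b$ be a price vector with $b_j>c_j$ and*

$$
s_j(b)\le\delta_j\Big(1-\frac1{b_j-c_j}\Big).\tag{3.1}
$$

*Then $\vartheta_j(\cdot,p_{-j})$ is strictly decreasing on $[b_j,\infty)$ whenever $p_{-j}\le b_{-j}$.*

**Proof.** *Part (ii).* Let $p_j\ge b_j$. By monotonicity, $s_j(p)/\delta_j\le1-1/M_j$. Then (2.3) gives

$$
B\ge A-\mathbb E_W[q^2]>A/M_j,
$$

so $g'(p_j)<0$. By Lemma 2.4, all slightly larger prices earn strictly less than $p_j$. The minimum of the profit over any compact subinterval of $[b_j,\infty)$ is therefore attained only at the right endpoint.

*Part (i).* Since $B<RA$, we have $g'(p_j)>0$ when $M_j\le1/R$. The same argument applies with left and right exchanged. $\square$

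The next theorem does not presuppose that a pure equilibrium exists. Its proof uses a descending iteration in the manner of Milgrom and Roberts [11]. The game need not have strategic complementarities; it is enough that the bound (3.1) is monotone.

**Theorem 3.2 (Budget for market power).** *There is a price vector $\bar p$, independent of $\mu_1,\dots,\mu_n$, whose markups $\bar M_j=\bar p_j-c_j$ exceed $1$ and satisfy*

$$
\delta_j\Big(1-\frac1{\bar M_j}\Big)=s_j(\bar p)\quad\text{for all }j,
\qquad
\sum_{j=1}^n\delta_j\Big(1-\frac1{\bar M_j}\Big)<S.\tag{3.2}
$$

*It has the following properties.*

*(i) In every pure, mixed or correlated equilibrium, $c_j+1/R\le p_j\le\bar p_j$ almost surely for all $j$.*

*(ii) Every Gauss–Seidel sequence $p^k$ of exact best responses satisfies $\limsup_kp^k_j\le\bar p_j$ for all $j$, whether or not it converges.*

**Proof.** By dominated convergence,

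$$
s_j(p)\le\int\min\{1,e^{\beta^Tx_j-\alpha p_j}\}F\,d\nu\longrightarrow0\qquad\text{as }p_j\to\infty.
$$

Choose $K\ge2+\max_jc_j$ such that $s_j(K,p_{-j})\le\delta_j/2$ for all $j$ and $p_{-j}$. The equation

$$
\delta_j\Big(1-\frac1{u-c_j}\Big)=s_j(u,p_{-j})
$$

has a unique root $u=T_j(p)\in(c_j+1,K]$, and the map $T$ is nondecreasing. Put $b^1=(K,\dots,K)$ and $b^{k+1}=T(b^k)$. This sequence decreases to a limit $\bar p$. Continuity gives the equalities in (3.2), and $\bar M_j>1$ because $s_j(\bar p)>0$. Since $\sum_jq_j<1$,

$$
\sum_js_j(\bar p)\le\int\sum_jq_j(\bar p,\xi)\,F\,d\nu<S.
$$

By Lemma 3.1, firm $j$'s profit is always strictly decreasing beyond $b^1_j$. In particular, profits are bounded and best responses exist. If $p_{-j}\le b^k_{-j}$, the profit is strictly decreasing beyond $b_j^{k+1}$.

*Part (i).* The deviation $p_j\mapsto\min\{p_j,b_j^1\}$ shows that $p\le b^1$ almost surely. If $p\le b^k$ almost surely, the deviation $p_j\mapsto\min\{p_j,b_j^{k+1}\}$ shows that $p\le b^{k+1}$ almost surely. Hence $p\le\bar p$. The lower bound follows in the same way from Lemma 3.1(i).

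*Part (ii).* By the same induction, all prices are at most $b^k$ after $k$ sweeps. $\square$

**Corollary 3.3.** *Suppose that $\delta_j=\delta$ for all $j$ and that $k\delta>S$. In every equilibrium, the harmonic mean of any $k$ markups is less than*

$$
\frac{k\delta}{k\delta-S}.
$$

*In particular, so is the $k$-th largest markup.*

**Proof.** All terms of the sum in (3.2) are positive. Summing over the $k$ firms gives $\sum1/M_j\ge\sum1/\bar M_j>k-S/\delta$. $\square$

Thus the number of firms with markup above $1+\eta$ is bounded independently of $n$, for each $\eta>0$. When $S=1$ and $\epsilon>\ln2$, even the second largest markup is bounded uniformly over all tastes.

Some dependence on the parametric family is unavoidable. If every $Q_\theta$ is a point mass, the KL balls are singletons and the model is an ordinary mixed logit. The next result shows that the factor $S$ disappears when the firms learn a common parameter.

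**Proposition 3.4 (Large samples).** *Let $\Theta$ be a metric space and let $f_\theta(\xi)$ be continuous in $\theta$. Suppose that all posteriors converge weakly to the point mass at $\theta^*$. Then every cluster point of a corresponding sequence of BDRNE is a BDRNE of the model with $\Theta=\{\theta^*\}$. In particular, it satisfies $\sum_j\delta_j(1-1/M_j)_+<1$.*

**Proof.** For $0\le q\le1$, KL duality [8, 12] expresses the worst-case mean around $P$ as

$$
\sup_{\lambda>0}\{a_P(\lambda)-\lambda\epsilon\},\qquad a_P(\lambda):=-\lambda\ln\mathbb E_P[e^{-q/\lambda}].
$$

The function $a_P$ is nondecreasing, so restricting to $\lambda\ge\lambda_0$ loses at most $\lambda_0\epsilon$. For such $\lambda$,

$$
|a_P(\lambda)-a_{P'}(\lambda)|\le e^{1/\lambda_0}\,d_{TV}(P,P').
$$

By Scheffé's lemma, the worst-case mean is therefore continuous in $\theta$, uniformly in $q$. Hence each $D_j$ converges uniformly in $p$, and the equilibrium inequalities pass to the limit. Now apply Theorem 3.2 with $S=1$. $\square$

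### 3.2 Tightness of the ceiling

In all constructions below, $\Theta$ is a singleton, radii are equal, costs are zero, and $x_j$ is the $j$-th unit vector $e_j$ of $\mathbb R^n$. The first construction imitates a market with random consideration sets (see [3]).

**Proposition 3.5.** *Let $r=\lfloor n\delta\rfloor+1$ and $1\le M<r/(r-1)$, where $1/0=\infty$. There is a market with $R=S=1$ and a BDRNE in which every markup exceeds $M$.*

The sum in (3.2) can thus approach $n\delta/r$, which tends to $1$ as $n\to\infty$. So the budget is optimal for $S=1$ and every $\epsilon$. If $n\delta<1$, all markups can be arbitrarily large at once. The proof also works for $\epsilon=0$, where $r=1$ for every $n$.

**Proof.** Let $I$ be a uniformly random $r$-subset of the firms. Set $\beta_k=L$ for $k\in I$ and $\beta_k=-L'$ otherwise, where $L>M$ and $L'>0$.

Suppose that all rivals of $j$ charge $u$. Then $q_j$ takes one value when $j\in I$ and a smaller value otherwise. By Example 2.3, $D_j$ is a mixture of these two values with the fixed weight $w(r/n)>0$ on the first. As $L'\to\infty$,

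$$
D_j\longrightarrow w(r/n)\,\frac{e^{L-p_j}}{1+e^{L-p_j}+(r-1)e^{L-u}}
$$

in $C^2$ on the square $(p_j,u)\in[1,L+2]^2$. The limiting log-profit has second derivative at most $-1/p_j^2$ in $p_j$. At $p_j=u$, its first derivative is

$$
\frac1u-1+\frac{e^{L-u}}{1+re^{L-u}}.
$$

This is negative at $u=L+2$. For large $L$ it is positive at $u=M$, since $1/M-1+1/r>0$.

Fix such an $L$ and then take $L'$ large. The actual log-profit is strictly concave in $p_j$ on the square, and it is stationary at $p_j=u$ for some $u\in(M,L+2)$. Prices below $1$ are dominated by Lemma 3.1(i). For $p_j\ge L+2$, every type has $q_j\le e^{-2}$, so $p_j(1-q_j)>1$ and the profit is decreasing. Hence $(u,\dots,u)$ is a BDRNE. $\square$

## 4 Existence of BDRNE-MNL

### 4.1 The share threshold for existence

Define

$$
z:=\Big(1-\frac1{\sqrt2}\Big)R,\qquad\kappa(R):=\frac{3-4z+\sqrt{8z+1}}4.
$$

The function $\kappa$ is decreasing, with $\kappa(1)=\sqrt2-\frac12$. It is positive exactly when $R<3+2\sqrt2$.

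The inequality in the next lemma is the local form of convexity of reciprocal demand, the criterion used by Caplin and Nalebuff [6].

**Lemma 4.1.** *If $s_j(p)\le\kappa(R)\delta_j$, then $AC<2B^2$. Consequently $g'(p_j)=0$ implies $g''(p_j)<0$, and if $p_j>c_j$, then $p_j$ is not a local minimizer of $\vartheta_j(\cdot,p_{-j})$.*

**Proof.** The hypothesis forces $\kappa:=\kappa(R)>0$. Put $\kappa_1=\kappa(1)$, $d=\sqrt{8z+1}$ and $\lambda=d/\kappa$. Since $d=2\kappa_1$ when $R=1$, we have $2\kappa_1\le d\le2\kappa_1\sqrt R$. In particular, $\lambda\ge2$. We claim that

$$
H(\alpha,q):=\alpha^2(1-q)(1-2q)-4z\alpha(1-q)+2z^2\le\lambda q(q-\kappa)\tag{4.1}
$$

on $[1,R]\times[0,1]$. Direct expansion gives

$$
H(1,q)=(q-\kappa)\big(2(q-\kappa)+d\big),\qquad H(R,q)=2R^2q(q-\kappa_1).\tag{4.2}
$$

For $\alpha=1$, the right side of (4.1) minus the left side equals $(\lambda-2)(q-\kappa)^2\ge0$.

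For $\alpha=R$, it suffices to check the affine inequality $2R^2(q-\kappa_1)\le\lambda(q-\kappa)$ at $q=0$ and $q=1$. At $q=0$ it reads $d\le2R^2\kappa_1$. At $q=1$ it follows from $H(R,1)=H(1,1)$.

For $q\le\frac12$, the function $H$ is convex in $\alpha$. For $q\ge\frac12$, it is nonincreasing in $\alpha$. This proves (4.1).

Multiply (4.1) by $q$, integrate against $W$ and use (2.3):

$$
C-4zB+2z^2A\le\lambda\big(\mathbb E_W[q^3]-\kappa\,\mathbb E_W[q^2]\big)<0.
$$

Hence $AC<4zAB-2z^2A^2\le2B^2$. If $g'(p_j)=0$, then $M_j=A/B$, and $g''(p_j)=(AC-2B^2)/B<0$. Finally, a local minimizer of the profit would also be a local minimizer of its majorant $g$, which is impossible. $\square$

**Theorem 4.2 (Existence).** *Let $\mathcal P=\prod_j[a_j,b_j]$ with $a_j\ge c_j$.*

*(i) A BDRNE on $\mathcal P$ exists if*

$$
s_j(a_j,b_{-j})\le\kappa(R)\,\delta_j\quad\text{for all }j.\tag{4.3}
$$

*(ii) Suppose in addition that $a_j=c_j+1/R$ and that $b$ satisfies (3.1) for all $j$, as $b=\bar p$ does. Then this equilibrium is also a BDRNE with unrestricted prices.*

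*(iii) For every $R\ge1$ and every common radius $\epsilon>0$, part (i) becomes false if $\kappa(R)$ is replaced by any $\chi>\max\{\kappa(R),0\}$. Two firms and two types suffice.*

**Proof.** *Part (i).* By monotonicity of $s_j$, Lemma 4.1 applies throughout $\mathcal P$. A continuous function on an interval with no interior local minimizer is strictly quasi-concave. Best responses are therefore unique and continuous, and Brouwer's theorem gives an equilibrium.

*Part (ii).* By Lemma 3.1, no deviation outside $[a_j,b_j]$ is profitable.

*Part (iii).* Choose $y$ with $\max\{\kappa(R),0\}<y<\min\{\chi,1\}$. The identities (4.2) hold for every $R$, so $H(1,y)>0$. Since $H(1,1-z)=-z<0$, we also have $1-z<\kappa(R)<y$. Hence $1-y<z<R$, and some $\omega\in(0,1)$ satisfies

$$
\omega(1-y)+(1-\omega)R=z.
$$

Take a first type with mass $\pi$ and $\alpha=1$, and a second type with mass $1-\pi$ and $\alpha=R$. At a price vector $p^0$, prescribe the choice probabilities $(q_1,q_2)=(y,\gamma_1)$ for the first type and $(\eta,\gamma_2)$ for the second. Here $\eta$ is as in Example 2.3, and $0<\gamma_1<\gamma_2$ are small.

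The worst-case weights are constant near $p^0$. So the $D_j$ are smooth there, and their derivatives at $p^0$ do not depend on the location of $p^0$. We may thus set $p_j^0=-1/\partial_j\ln D_j$ and then choose $\beta$ to produce the prescribed probabilities. With $\Phi_j=\ln\vartheta_j$, this gives $\partial_j\Phi_j(p^0)=0$ for both firms.

Let $\pi\downarrow\delta$. For firm 1 we have $\eta\to0$, $s_1\to y\delta$, $B/A\to z$ and

$$
C/A-2(B/A)^2\longrightarrow\omega H(1,y)+(1-\omega)H(R,0)=\omega H(1,y)>0.
$$

Fix $\pi>\delta$ so close to $\delta$ that $s_1<\chi\delta$, $\partial_{11}\Phi_1>0$ and $B/A-R+2R\eta<0$. Differentiation gives

$$
\partial_{12}\Phi_1(p^0)=\omega\gamma_1\Big(\frac BA-1+2y\Big)+(1-\omega)R\gamma_2\Big(\frac BA-R+2R\eta\Big).
$$

Fix $\gamma_2<\min\{\chi\delta,1-\eta\}$. For small $\gamma_1$, the last display is negative and $s_2<\chi\delta$.

Now consider firm 2. If $w(1-\pi)=0$, then $D_2$ is the choice probability of the first type. Otherwise, as $\gamma_1\to0$, the second derivatives of $\ln D_2$ at $p^0$ tend to those of $\ln q_2$ for the second type. For a single type,

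$$
\partial_{22}\ln q_2=-\alpha^2q_2(1-q_2)<0,\qquad\partial_{12}\ln q_2=\alpha^2q_1q_2>0.
$$

In either case, a small $\gamma_1$ yields

$$
\partial_{11}\Phi_1>0,\quad\partial_{12}\Phi_1<0,\quad\partial_{22}\Phi_2<0,\quad\partial_{12}\Phi_2>0,\quad s_1,s_2<\chi\delta
$$

on a closed square centered at $p^0$.

Let $\mathcal P_2$ be the projection of this square on the second axis, and let $\mathcal P_1=[p_1^0-h,p_1^0+h]$ with $h$ small. By strict convexity, firm 1 best responds only at an endpoint. By the implicit function theorem, firm 2 answers $p^0_1\pm h$ with $p_2^\pm=p_2^0\pm\tau h+O(h^2)$, where $\tau>0$. Then

$$
\Phi_1(p_1^0+h,p_2^\pm)-\Phi_1(p_1^0-h,p_2^\pm)=\pm2\tau h^2\,\partial_{12}\Phi_1(p^0)+O(h^3).
$$

For small $h$, firm 1 prefers the opposite endpoint in both cases. No BDRNE exists. $\square$

### 4.2 The share threshold for the first-order condition

In this subsection $R=1$. Condition (4.3) concerns a whole box of prices, whereas data usually give the shares at one price vector. We show that these shares can already certify an equilibrium.

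**Lemma 4.3.** *If $R=1$, then $A$ and $B$ are continuous in $p$, and $\partial\vartheta_j/\partial p_j=A-M_jB$.*

**Proof.** Fix $\theta$. The densities in the KL ball form a closed, convex, uniformly integrable subset of $L^1(Q_\theta)$, which is therefore weakly sequentially compact. If $p^k\to p$, then $q_j(p^k,\cdot)\to q_j(p,\cdot)$ uniformly, so every weak limit point of the minimizers is a minimizer at $p$. By the last assertion of Proposition 2.1, the moments of $q$ under $Q_\theta^*$ are continuous in $p$. Dominated convergence in $\theta$ gives continuity of $A$ and $B$.

Using the majorants at $p$ and at $p+he_j$, we obtain

$$
-hB(p+he_j)-O(h^2)\le D_j(p+he_j)-D_j(p)\le-hB(p)+O(h^2).
$$

Hence $\partial D_j/\partial p_j=-B$. $\square$

Define

$$
\psi(h):=\frac{\big(e^{-h/2}+\sqrt{h-1+e^{-h}}\big)^2}{h}-\frac1{e^h-1},\qquad\sigma:=\inf_{h>0}\psi(h).
$$

Taylor expansion gives $\psi(0+)=\kappa(1)$, so $\sigma\le\kappa(1)$. We also have

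$$
\psi(h)\ge\psi_0(h):=1-\frac1h+\frac1{e^h-1}\ge\frac12.\tag{4.4}
$$

Indeed, put $\zeta=e^h-1$ and $V=1+(h-1)e^h$. Then $h(\psi-\psi_0)=2e^{-h}(\sqrt V-V/\zeta)$, and $\zeta^2-V=e^h(e^h-1-h)\ge0$. The second inequality in (4.4) is $\coth(h/2)\ge2/h$.

Numerically, $\sigma\approx0.858$, attained near $h=3.85$. No proof uses this decimal value.

**Theorem 4.4 (Sufficiency of the first-order condition).** *Let $R=1$.*

*(i) If $\partial\vartheta_j/\partial p_j=0$ at $p$ and $s_j(p)\le\sigma\delta_j$, then $p_j$ maximizes $\vartheta_j(\cdot,p_{-j})$ over $[c_j,\infty)$. If this holds for all $j$, then $p$ is a BDRNE.*

*(ii) For every radius, the first assertion becomes false if $\sigma$ is replaced by any $\chi>\sigma$.*

**Proof.** *Part (i).* Lemma 4.1 applies at all own prices in $[p_j,\infty)$. Since $g'(p_j)=0>g''(p_j)$, slightly higher prices earn strictly less. The profit cannot return to its value at $p_j$ without passing through a local minimizer. Thus no price increase pays.

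Put $m=\mathbb E_W[q^2]/A$. Then $m<\sigma$ by (2.3), and stationarity gives $1/M_j=1-m$. A price cut by $h\in(0,M_j)$ changes $q$ into

$$
\frac{e^hq}{1+\zeta q}=e^h\Big(q-\frac{\zeta q^2}{1+\zeta q}\Big),\qquad\zeta=e^h-1.
$$

By (2.3) and Jensen's inequality under the measure proportional to $q^2\,dW$,

$$
\mathbb E_W\Big[\frac{q^2}{1+\zeta q}\Big]\ge\frac{\mathbb E_W[q^2]}{1+\zeta\sigma}.
$$

Let $v=\sigma+1/\zeta$. Lemma 2.4 and the arithmetic–geometric mean inequality give

$$
\frac{\vartheta_j(p_j-h,p_{-j})}{\vartheta_j(p)}
\le\frac{e^h}{hv}(1-h+hm)(hv-hm)
\le\frac{e^h(1-h+hv)^2}{4hv}.\tag{4.5}
$$

Both factors in parentheses in the middle expression are positive, so $1-h+hv>0$. Since $hv\ge h/\zeta\ge e^{-h}$ and $\sigma\le\psi(h)$,

$$
0\le\sqrt{hv}-e^{-h/2}\le\sqrt{h-1+e^{-h}}.
$$

Squaring yields $1-h+hv\le2e^{-h/2}\sqrt{hv}$. The right side of (4.5) is therefore at most $1$, and no price cut pays.

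*Part (ii).* Choose $h$ and $y$ with $\psi(h)<y<\min\{\chi,1\}$. Now set

$$
v=y+\frac1\zeta,\qquad m=\frac{y+\psi_0(h)}2.
$$

By (4.4), $0<m<y$. The inequality $y>\psi(h)$ gives $1-h+hv>2e^{-h/2}\sqrt{hv}$. The choice of $m$ gives

$$
1-h+hm=hv-hm=\tfrac12(1-h+hv)>0.
$$

Use Example 2.3 with $\omega=m/y$, and choose the markup so that the first-order condition holds. Changes in the firm's own price preserve the order of the two types, so they leave the worst-case distribution unchanged. As $\pi\downarrow\delta_j$, the share tends to $y\delta_j<\chi\delta_j$, and the markup tends to $1/(1-m)>h$. The profit ratio for a cut by $h$ tends to

$$
e^h(1-h+hm)\Big(1-\frac mv\Big)=\frac{e^h(1-h+hv)^2}{4hv}>1.
$$

For $\pi$ close to $\delta_j$, the stationary price is therefore not optimal. $\square$

### 4.3 Symmetric markets

Call a market *symmetric* if costs and radii are equal and, under each $Q_\theta$, the law of $(\beta^Tx_1,\dots,\beta^Tx_n,\alpha)$ is invariant under permutations of its first $n$ coordinates. In such markets, a condition on the number of firms replaces the share conditions. The counterexample in part (iii) below adapts Varian's model of sales [14].

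**Theorem 4.5 (Number of firms needed).** *Let $n\ge2$.*

*(i) Every symmetric market with $R=1$, a common posterior and $n\delta\ge1/\sigma$ has a symmetric BDRNE.*

*(ii) Every symmetric market, with arbitrary posteriors, has a BDRNE if $n\delta>1$ and*

$$
\exp\Big(\frac{Rn\delta}{n\delta-1}-1\Big)\le\kappa(R)\,n\delta.
$$

*For each $R<3+2\sqrt2$, this holds once $n\delta$ is large enough.*

*(iii) If $n\delta<1$, some symmetric market with $R=S=1$ has no BDRNE, symmetric or otherwise.*

**Proof.** At equal prices, symmetry gives $s_j\le1/n$. If $n\delta>1$, the vector $b$ with common markup $n\delta/(n\delta-1)$ therefore satisfies (3.1).

*Part (i).* Along equal prices, $A-M_jB$ is continuous and is the same for all firms. By the proof of Lemma 3.1, it is positive at markup $1$ and negative at $b$. At a zero, Theorem 4.4 applies because $1/n\le\sigma\delta$.

*Part (ii).* With $a_j=c_j+1/R$, we have $s_j(a_j,b_{-j})\le e^{R(b_j-a_j)}/n$. The hypothesis then implies (4.3), and Theorem 4.2(ii) applies.

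*Part (iii).* Fix $\pi\in(\delta,1/n)$. Give each firm $j$ a mass $\pi$ of captive customers with $\beta=Le_j$. The remaining customers are shoppers with $\beta=(L,\dots,L)$.

Let $G(y)$ be the worst-case mean of the variable that equals $1$ on a firm's own captives, $y$ on shoppers, and $0$ elsewhere. Then $G(0)=w(\pi)>0$. A minimizer for $G(1)$ spreads the positive mass $w(1-(n-1)\pi)$ proportionally over own captives and shoppers. Hence $G(y)<G(1)$ for $y<1$.

Suppose that equilibria $p^L$ exist along a sequence $L\to\infty$. As in Proposition 3.5, prices above $L+2$ are dominated. Pass to a subsequence along which $p_j^L/L\to u_j\in[0,1]$ and the shoppers' choice probabilities converge to numbers $y_j$ with $\sum_jy_j\le1$.

The price $L/2$ earns at least $(G(0)-o(1))L/2$, so $u_j>0$. The rivals' captives thus buy from $j$ with vanishing probability, and

$$
\limsup_L\vartheta_j(p^L)/L\le u_jG(y_j).
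$$

A deviation to $uL$, with $0<u<\min_{k\ne j}u_k$, wins the firm's own captives and all shoppers in the limit. It earns $(uG(1)+o(1))L$. Therefore

$$
u_jG(y_j)\ge G(1)\min_{k\ne j}u_k.
$$

For a firm with the smallest $u_j$, this forces $y_j=1$ and a tie with another firm $k$. The same reasoning gives $y_k=1$, a contradiction. $\square$

The proof of part (iii) also covers $\epsilon=0$. Without ambiguity, no number of firms guarantees a pure equilibrium.

## 5 Numerical values

Table 1 evaluates the bounds at the three radii used in [9], for $R=S=1$. The last row brackets the largest possible harmonic mean of equilibrium markups over all taste distributions, using Proposition 3.5 and Corollary 3.3.

| | $\epsilon=0.01$ | $\epsilon=0.1$ | $\epsilon=0.5$ |
|---|---|---|---|
| $\delta$ | 0.00995 | 0.0952 | 0.393 |
| Share $\sigma\delta$ that certifies a stationary price | 0.85% | 8.2% | 33.8% |
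| Some symmetric market has no BDRNE | $2\le n\le100$ | $2\le n\le10$ | $n=2$ |
| Every symmetric market has a BDRNE | $n\ge118$ | $n\ge13$ | $n\ge3$ |
| Supremum of the harmonic mean markup, $n=20$ | $\infty$ | 2 to 2.11 | 1.142 to 1.146 |

*Table 1. Values of the closed-form bounds.*

## 6 Concluding remarks

A KL-robust firm cannot earn a large markup from a niche much smaller than $1-e^{-\epsilon}$. Theorem 2.2 makes this precise. Since nominal shares add up to less than one, it limits the market power of the whole industry, and it restores pure equilibria in unconcentrated markets.

Four questions remain open. First, price sensitivity is assumed to lie in a compact subinterval of $(0,\infty)$, so the gamma distributions in the experiments of [9] are covered only after truncation. Second, Theorem 4.5 does not decide the window $1\le n\delta<1/\sigma$. Third, we have determined the exact threshold for the first-order condition only for $R=1$. Fourth, Theorem 3.2 confines all equilibria and Gauss–Seidel iterates, but it gives neither uniqueness nor convergence.
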